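# The cost of unknown coefficients in regression models with autoregressive errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-parameter regression model on a fixed interval, with a twice continuously differentiable regression function $f$ and stationary Gaussian continuous AR(2) errors whose two coefficients are unknown. A mean squared error within a constant factor of the variance of the best linear unbiased estimator, simultaneously for all coefficients, is possible if and only if $f$ solves no equation $(d^2/dt^2+s_1)(d^2/dt^2+s_2)f=0$ with $s_1,s_2\ge0$. The exceptional functions include all polynomials of degree at most three. For each exceptional function and coefficients in $[\delta,M]$, with $M$ fixed and large enough, the minimax factor grows like $\delta^{-\gamma}$ as $\delta\to0$, up to a power of $\log(1/\delta)$. We determine $\gamma$, which is $1/8$, $1/4$, $1/3$ or $1/2$. The lower bounds hold for all estimators based on the whole trajectory. If the innovation variance is known, eight observations suffice for the upper bounds. For AR(1) errors, and for AR(2) errors with real roots, the factor is always bounded.

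Keywords and Phrases: linear regression; correlated observations; BLUE; continuous autoregressive model; adaptive estimation; minimax lower bound

AMS Subject classification: Primary 62M10; Secondary 62C20, 62K05

## 1 Introduction

Suppose that observations are taken from the process
$$y(t)=\theta f(t)+\varepsilon(t),\qquad t\in[0,1],\tag{1.1}$$
where $\theta\in\mathbb R$ is unknown, $f\in C^2[0,1]$ is known and not identically zero, and $\varepsilon$ is a stationary Gaussian continuous autoregressive process. Other intervals reduce to $[0,1]$ by an affine change of time. The usual benchmark for a design and an estimator is the variance $D^*$ of the best linear unbiased estimator (BLUE) based on the whole trajectory. For AR(1) and AR(2) errors, Dette, Pepelyshev and Zhigljavsky (2016b) constructed signed least squares estimators and small designs whose variance is close to $D^*$ [see also Dette et al. (2016a, 2019)]. Their weights and design points are computed from the autoregressive coefficients, which cannot be estimated consistently on a fixed interval [compare Zhang (2004)].

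On long intervals, ignorance of fixed coefficients is often harmless [see Grenander and Rosenblatt (1957) and the survey of Ginovyan (2026)]. For AR(1) errors with positive correlation, Chipman et al. (1968) and Chipman (1979) bounded the efficiency of least squares from below for a mean and for a linear trend. Canjels and Watson (1997) compared feasible trend estimators near a unit root, and Anděl (1970) calculated efficiencies of least squares under AR(2) errors and of the BLUE under a wrong covariance. These results concern particular estimators. Signals satisfying an unknown linear recurrence have been studied by Juditsky and Nemirovski (2015) and Ostrovskii (2024). There the signal is the object of inference, whereas here a random signal of this kind is a nuisance. We know of no earlier result that decides when some estimator stays within a constant factor of $D^*$ for all AR(2) errors.

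This paper answers that question, and so shows how far the procedure of Dette et al. (2016b) can be freed from the coefficients. Section 2 defines the relative risk and a class of regression functions that we call resonant. Section 3 shows that a fixed linear estimator has bounded relative risk for AR(1) errors and for AR(2) errors with real roots. Section 4 admits complex roots. The relative risk can then be bounded exactly when $f$ is not resonant, and for every resonant $f$ we find its growth exponent on expanding compact sets of coefficients. Section 5 applies the results to the examples of Dette et al. (2016b).

## 2 Estimators and their relative risk

Let $W$ be a standard Wiener process. The AR(1) and AR(2) errors are the stationary solutions of
$$d\varepsilon=-\lambda\varepsilon\,dt+dW,\qquad\lambda>0,\tag{2.1}$$
$$d\varepsilon'=-(b\varepsilon'+s\varepsilon)\,dt+dW,\qquad b,s>0.\tag{2.2}$$
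The innovation variance is taken to be one. This is no restriction when the trajectory is observed, since quadratic variation reveals it. The three autocovariance forms $\rho^{(1)},\rho^{(2)},\rho^{(3)}$ of Dette et al. (2016b) correspond to $b^2>4s$, $b^2<4s$ and $b^2=4s$.

For $s\ge0$, a function $v$ and $x=(x_0,x_1)\in\mathbb R^2$, put
$$L_s=\frac{d^2}{dt^2}+s,\quad U_s=\ker L_s,\quad Jv=(v(0),v'(0)),\quad |x|_s^2=sx_0^2+x_1^2 .$$
For $v\in U_s$ the function $sv^2+v'^2$ is constant, so $\|v'\|_\infty\le|Jv|_s$. Under (2.2), the vector $J\varepsilon$ has density
$$\pi^{-1}b\sqrt s\,\exp(-b|x|_s^2).\tag{2.3}$$
Thus $\varepsilon(0)$ and $\varepsilon'(0)$ are independent, with variances $1/(2bs)$ and $1/(2b)$. By (2.3) and Girsanov's formula, the information on $\theta$ is $\|L_sf+bf'\|_2^2+2b|Jf|_s^2$. Integrating the cross term gives
$$\frac1{D^*}=\|L_sf\|_2^2+b^2\|f'\|_2^2+b\sum_{t\in\{0,1\}}\{f'(t)^2+sf(t)^2\}.\tag{2.4}$$
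For errors of unit variance, $D^*$ is multiplied by $2bs$. This is the value in Theorem 4.1 of Dette et al. (2016b), once the density there is completed by the term with $f^{(4)}$ [see Dette et al. (2019)]. In the same way, under (2.1),
$$1/D^*=\|f'\|_2^2+\lambda^2\|f\|_2^2+\lambda\{f(0)^2+f(1)^2\}.$$

For a set $\mathcal B$ of coefficients, define the relative risk and its minimax value by
$$R(\hat\theta,\mathcal B)=\sup_{(b,s)\in\mathcal B}\ \sup_{\theta}\frac{\mathbb E(\hat\theta-\theta)^2}{D^*(b,s)},\qquad R(\mathcal B)=\inf_{\hat\theta}R(\hat\theta,\mathcal B).$$
The infimum is over all measurable functions of the trajectory, so a lower bound applies to every design. We use $\mathcal B_0=(0,\infty)^2$ and $\mathcal B_\delta=[\delta,M]^2$, where $M$ is fixed and $\delta$ is small. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $f$ and $M$, but not on $\theta$, $\delta$ or the coefficients.

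Call $f$ *resonant* if $L_{s_1}L_{s_2}f=0$, in the sense of distributions, for some $s_1,s_2\ge0$. A resonant function is smooth and has exactly one of three types:

- Type I: $L_{s_1}f=0$.
- Type II: $L_{s_1}^2f=0$ and $L_{s_1}f\ne0$.
- Type III: $f=f_1+f_2$, with $0\ne f_i\in U_{s_i}$ and $s_1<s_2$.

For types I and II put $s_2=s_1$. Whenever $f$ is resonant, we assume $M>s_2$. Table 1 lists all cases and defines an exponent $\gamma$. A *sinusoid* is a nonzero element of some $U_s$ with $s>0$.

*Table 1: The resonant functions and their exponents. Cases a and b have $s_1=0$.*

| Case | $f$ | $\gamma$ |
|---|---|---|
| Ia | constant | $1/2$ |
| Ib | polynomial of degree one | $1/8$ |
| Ic | sinusoid | $1/4$ |
| IIa | polynomial of degree two | $1/2$ |
| IIb | polynomial of degree three | $1/8$ |
| IIc | $v_0(t)+tv_1(t)$, with $v_0,v_1\in U_{s_1}$, $v_1\neq0$, $s_1>0$ | $1/3$ |
| IIIa | nonzero constant plus sinusoid | $1/2$ |
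| IIIb | polynomial of degree one plus sinusoid | $1/4$ |
| IIIc | sum of two sinusoids of different frequencies | $1/2$ |

We shall repeatedly split the AR(2) error as $\varepsilon=u+e$, where $u\in U_s$ and $Ju=J\varepsilon$. Then
$$e(t)=\int_0^t\frac{\sin(\sqrt s\,(t-r))}{\sqrt s}\,\{dW(r)-b\varepsilon'(r)\,dr\}.$$
The kernel and its derivative are bounded by one. Hence $e$ is a centered Gaussian process with
$$\mathbb E\,e(t)^2\le2+b,\qquad\mathbb E\,e'(t)^2\le2+b.\tag{2.5}$$
Itô's formula gives $d(s\varepsilon^2+\varepsilon'^2)=(1-2b\varepsilon'^2)dt+2\varepsilon'dW$, and therefore
$$\mathbb E[\varepsilon'(t)^2\mid J\varepsilon=x]\le|x|_s^2+1,\qquad\mathbb E[e(t)^2\mid J\varepsilon=x]\le2+2b^2(|x|_s^2+1).\tag{2.6}$$

The next lemma covers the estimators of Dette et al. (2016b) with any fixed guess for the coefficients.

**Lemma 2.1.** *Let $\hat\theta=\Lambda(y)$, where $\Lambda$ is a fixed continuous linear functional on $C^1[0,1]$ with $\Lambda(f)=1$. Then there is $c_\Lambda>0$ such that $R(\hat\theta,\mathcal B_\delta)\ge c_\Lambda/\delta$ for small $\delta$.*

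*Proof.* The entire function $\omega\mapsto\Lambda(e^{i\omega t})$ is not identically zero, because polynomials are dense in $C^1$. We can therefore fix $s\in(0,M)$ such that $\Lambda$ does not vanish on $U_s$ and $L_sf\ne0$. Take $b=\delta$. By (2.3), the variance of $\Lambda(u)$ is a positive multiple of $1/\delta$. By (2.5) and (2.4), the variance of $\Lambda(e)$ and $D^*$ remain bounded. $\square$

## 3 Autoregressive errors with real roots

Let $p\in\{1,2\}$ be the order of the errors, and let $k\le p$ be the largest integer with $f^{(k)}\not\equiv0$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^{(k)}f=1$. The estimator $\hat\theta=\int\psi^{(k)}y$ is unbiased and has variance
$$V=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^{2k}|\hat\psi(\omega)|^2}{a(\omega)}\,d\omega.\tag{3.1}$$
Here $\hat\psi$ is the Fourier transform, $a(\omega)=\omega^2+\lambda^2$ for $p=1$, and $a(\omega)=(s-\omega^2)^2+b^2\omega^2$ for $p=2$. If $k<p$, integration by parts also gives $V\lesssim\operatorname{Var}\varepsilon^{(k)}(0)$.

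For $p=1$ these two facts yield
$$\begin{array}{lll}k=0:&V\lesssim\min(\lambda^{-1},\lambda^{-2}),&1/D^*\lesssim\lambda+\lambda^2,\\ k=1:&V\lesssim\min(1,\lambda^{-2}),&1/D^*\lesssim1+\lambda^2.\end{array}$$
For $p=2$ and $b^2\ge4s$ we have $a(\omega)\ge\omega^4+b^2\omega^2/2+s^2$, so that
$$\begin{array}{lll}k=0:&V\lesssim\min((bs)^{-1},s^{-2}),&1/D^*\lesssim bs+s^2,\\ k=1:&V\lesssim\min(b^{-1},b^{-2},s^{-2}),&1/D^*\lesssim b+b^2+s^2,\\ k=2:&V\lesssim\min(1,b^{-2},s^{-2}),&1/D^*\lesssim1+b^2+s^2.\end{array}$$
In every line $V/D^*$ is bounded, which gives the first result.

**Proposition 3.1.** *In model (1.1), a fixed linear estimator has bounded relative risk over all AR(1) errors. The same is true for the class of AR(2) errors with $b^2\ge4s$.*

## 4 Errors of order two with arbitrary roots

By Lemma 2.1, fixed weights fail for every $f$ once complex roots are admitted. Whether another estimator succeeds depends on resonance. We treat the two possibilities separately and collect the conclusions in Theorem 4.1.

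### 4.1 Non-resonant regression functions

For a distribution $z$ on $(0,1)$, let
$$\|z\|_{-k}=\sup\{\langle z,\psi\rangle:\ \psi\in C_c^\infty(0,1),\ \|\psi^{(k)}\|_2\le1\}.$$
Put $Q_\sigma=L_\sigma/(1+\sigma)$ for $0\le\sigma<\infty$, and let $Q_\infty$ be the identity. These operators commute. Since $\|\psi''\|_2\le\|\psi^{(4)}\|_2$, they satisfy $\|Q_\sigma z\|_{-4}\le\|z\|_{-2}$. If $f$ is not resonant, continuity and compactness give
$$c_f=\min_{\sigma,\rho\in[0,\infty]}\|Q_\sigma Q_\rho f\|_{-4}>0 .$$

Let $(\hat\theta,\hat\sigma)$ minimize $\|Q_\sigma(y-\vartheta f)\|_{-2}$ over $\vartheta\in\mathbb R$ and $\sigma\in[0,\infty]$. For fixed $\sigma$ this is a nondegenerate least squares problem depending continuously on $\sigma$. So a minimizer exists, and we take the one with the smallest $\sigma$.

We compare two fits by applying the product of their operators, a standard device for signals with an unknown recurrence. Applying $Q_\sigma Q_{\hat\sigma}$ to $(\hat\theta-\theta)f=\varepsilon-(y-\hat\theta f)$ gives, for every $\sigma$,
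$$c_f|\hat\theta-\theta|\le\|Q_\sigma\varepsilon\|_{-2}+\|Q_{\hat\sigma}(y-\hat\theta f)\|_{-2}\le2\|Q_\sigma\varepsilon\|_{-2}.\tag{4.1}$$
Choose $\sigma=s$ if $b\le1+s$, and $\sigma=0$ otherwise. In both cases
$$\frac{(\sigma-\omega^2)^2}{(1+\sigma)^2a(\omega)}\le\frac{4(1+\omega^2)}{(1+b+s)^2}.$$
Let $(\psi_j)$ be an orthonormal basis of $H_0^2(0,1)$ for the norm $\|\psi''\|_2$. Evaluation of $\psi$ or $\psi'$ at a point is a functional of norm at most one, so $\sum_j\{\psi_j(t)^2+\psi_j'(t)^2\}\le2$. The spectral representation used in (3.1) now gives
$$\mathbb E\|Q_\sigma\varepsilon\|_{-2}^2=\sum_j\mathbb E\langle Q_\sigma\varepsilon,\psi_j\rangle^2\le\frac8{(1+b+s)^2}.\tag{4.2}$$
By (2.4), $1/D^*\lesssim(1+b+s)^2$. Together with (4.1) and (4.2), this establishes the next proposition.

**Proposition 4.1.** *If $f$ is not resonant, the estimator above satisfies $R(\hat\theta,\mathcal B_0)<\infty$.*

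### 4.2 Resonant regression functions: lower bounds

We compare two pairs of coefficients over a lattice of values of $\theta$. Each comparison of two laws contributes only a small overlap. These overlaps lie on disjoint events and can be added.

Suppose that for each small $\delta$ we are given $(b,s),(\tilde b,\tilde s)\in\mathcal B_\delta$ with $\tilde b\le b$ and $\Delta=\tilde s-s>0$, and numbers $G>0$ and $X\ge1$, such that
$$|JL_sf|\asymp|JL_{\tilde s}f|\asymp G,\qquad X\|L_sL_{\tilde s}f\|_\infty\lesssim G,\qquad X\tilde b\lesssim G,\tag{4.3}$$
$$1+\frac XG|JL_{\tilde s}f|_s\lesssim\frac\Delta{\sqrt b},\qquad1+\frac XG|JL_sf|_{\tilde s}\lesssim\frac\Delta{\sqrt{\tilde b}}.\tag{4.4}$$
Put $\kappa=\min(b\sqrt s,\tilde b\sqrt{\tilde s})$ and $m=\lceil X\rceil$. Choose $\eta\asymp1/G$ such that $\eta|JL_sf|>2$ and $\eta|JL_{\tilde s}f|>2$.

For $j,k\in\{m+1,\dots,2m\}$, write $\theta=j\eta$, $d=k\eta$ and $\tilde\theta=\theta+d$. Note that $d\asymp X/G$. Let $P_j$ and $\tilde P_{j+k}$ be the laws of $y$ under $(\theta,b,s)$ and $(\tilde\theta,\tilde b,\tilde s)$. Define
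$$E_{jk}=\{|\Delta J(y-\theta f)-d\,JL_{\tilde s}f|\le1\}=\{|\Delta J(y-\tilde\theta f)-d\,JL_sf|\le1\}.$$
The two descriptions agree because $L_{\tilde s}=L_s+\Delta$. By the first, the events with a common $j$ are disjoint. By the second, so are the events with a common $j+k$.

The event $E_{jk}$ confines $Jy$ to a disc of area $\pi/\Delta^2$. On this disc, (4.4) gives
$$b|J(y-\theta f)|_s^2\lesssim1,\qquad\tilde b|J(y-\tilde\theta f)|_{\tilde s}^2\lesssim1 .$$
By (2.3), the density of $Jy$ on the disc is therefore $\gtrsim\kappa$ under both laws.

Now condition on a value of $Jy$ in the disc, and write $y-\theta f=\varepsilon=u+e$. The drifts of $y'$ under the two laws differ by
$$\mu=(d\,L_{\tilde s}f-\Delta u)-\Delta e+d\,\tilde bf'+(b-\tilde b)\varepsilon'.$$
The first term $w=d\,L_{\tilde s}f-\Delta u$ satisfies $|Jw|\le1$ and $L_sw=d\,L_sL_{\tilde s}f=O(1)$. Variation of constants gives $\|w\|_\infty\lesssim1$. The third term is bounded by (4.3). The second and fourth terms have bounded conditional second moments under $P_j$, by (2.6).

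By Girsanov's formula, the Kullback–Leibler divergence of the conditional laws is $\frac12\int_0^1\mathbb E[\mu(t)^2\mid Jy]\,dt$, which is thus bounded. We use the Bretagnolle–Huber inequality
$$\int\min(dP,dQ)\ge\tfrac12\exp\{-\mathrm{KL}(P,Q)\}$$
[see Tsybakov (2009), Lemma 2.6]. Applying it conditionally and integrating over the disc, we obtain
$$\int_{E_{jk}}\min(dP_j,d\tilde P_{j+k})\gtrsim\kappa/\Delta^2 .$$

Any estimate is at distance at least $m\eta/2$ from one of $\theta$ and $\tilde\theta$. Hence
$$P_j\big(E_{jk},\,|\hat\theta-\theta|\ge m\eta/2\big)+\tilde P_{j+k}\big(E_{jk},\,|\hat\theta-\tilde\theta|\ge m\eta/2\big)\gtrsim\kappa/\Delta^2 .$$
Sum over the $m^2$ pairs $(j,k)$. Fewer than $3m$ laws occur, and the events belonging to each law are disjoint. Under one of these laws, the error is therefore at least $m\eta/2$ with probability $\gtrsim m\kappa/\Delta^2$.

The functions $L_sf$ and $L_{\tilde s}f$ lie in the fixed space spanned by $f$ and $f''$. By equivalence of norms on this space, (4.3) and (2.4) give $D^*\lesssim G^{-2}$ for both pairs of coefficients. Consequently there is $c>0$ such that every estimator satisfies
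$$\sup_{\mathcal B_\delta}\sup_\theta\ \mathbb P\big\{(\hat\theta-\theta)^2\ge cX^2D^*\big\}\gtrsim X\kappa/\Delta^2.\tag{4.5}$$
In particular, $R(\mathcal B_\delta)\gtrsim X^3\kappa/\Delta^2$.

It remains to choose the parameters. Take $h,s,\tilde s,X$ from Table 2. Put $G=h$ for type I and $G=1$ otherwise. Put $b=\tilde b=\delta$, except that $b=h$ in case IIIa.

*Table 2: Parameters for the lower bound. The last two columns give orders of magnitude.*

| Case | $h$ | $s$ | $\tilde s$ | $X$ | $L_sL_{\tilde s}f$ | $X\kappa/\Delta^2$ | $X^3\kappa/\Delta^2$ |
|---|---|---|---|---|---|---|---|
| Ia, IIa | $\delta^{1/2}$ | $h$ | $2h$ | $h^{-1/2}$ | $3hf''+2h^2f$ | $1$ | $\delta^{-1/2}$ |
| Ib, IIb | $\delta^{1/4}$ | $h$ | $2h$ | $h^{-1}$ | $3hf''+2h^2f$ | $h^{3/2}$ | $\delta^{-1/8}$ |
| Ic | $\delta^{1/4}$ | $s_1+h$ | $s_1+2h$ | $h^{-1}$ | $2h^2f$ | $h$ | $\delta^{-1/4}$ |
| IIc | $\delta^{1/6}$ | $s_1-h$ | $s_1+h$ | $h^{-2}$ | $-h^2f$ | $h^2$ | $\delta^{-1/3}$ |
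| IIIa | $\delta^{1/2}$ | $h$ | $s_2$ | $h^{-1}$ | $hs_2f_1$ | $h$ | $\delta^{-1/2}$ |
| IIIb | $\delta^{1/2}$ | $h$ | $s_2$ | $h^{-1}$ | $hs_2f_1$ | $h^{3/2}$ | $\delta^{-1/4}$ |
| IIIc | $\delta^{1/2}$ | $s_1$ | $s_2$ | $h^{-1}$ | $0$ | $h$ | $\delta^{-1/2}$ |

As $\delta\to0$, each of $L_sf/G$ and $L_{\tilde s}f/G$ tends to a nonzero element of $U_{s_1}$ or $U_{s_2}$, on which $J$ does not vanish. This proves the first part of (4.3), and the other parts are read from the table.

In cases Ia and IIa, both weighted norms in (4.4) are $O(G\sqrt h)$, so both sides of each inequality are of order one. In case IIIa, $L_{\tilde s}f=s_2f_1$ is constant, so both sides of the first inequality are of order $h^{-1/2}$. All remaining instances of (4.4) follow from $X\sqrt\delta\asymp\Delta$. The lower bounds are now complete.

**Proposition 4.2.** *If $f$ is resonant and $M>s_2$, then $R(\mathcal B_\delta)\gtrsim\delta^{-\gamma}$ for small $\delta$. If $f$ is a polynomial of degree zero or two, there is also $c>0$ such that, for small $\delta$, every estimator satisfies*
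$$\sup_{\mathcal B_\delta}\sup_\theta\ \mathbb P\big\{|\hat\theta-\theta|\ge c\,\delta^{-1/4}\sqrt{D^*}\big\}\ge c.$$

### 4.3 Resonant regression functions: an eight-point design

Let $\ell=\min(1/7,M^{-1/2})$, $\mathcal T=\{0,\ell,\dots,7\ell\}$ and $\|w\|_{\mathcal T}=\max_{\mathcal T}|w|$. If $L_{\sigma_1}\cdots L_{\sigma_4}w=0$ with all $\sigma_i\in[0,M]$, then
$$\|w\|_{C^5[0,1]}\lesssim\|w\|_{\mathcal T}.\tag{4.6}$$
Indeed, the sequence $w(j\ell)$ obeys a linear recurrence of order eight, so it vanishes identically if $w=0$ on $\mathcal T$. Since $\ell\sqrt M<\pi$, distinct frequencies of $w$ give distinct characteristic roots, and hence $w=0$. The map from the initial data of $w$ to its values on $\mathcal T$ is thus invertible. It is continuous in $(\sigma_1,\dots,\sigma_4)$, and compactness gives (4.6).

**The estimator.** By (4.6) we can fix $t_*\in\mathcal T$ with $f(t_*)\ne0$. Put $\check\theta=y(t_*)/f(t_*)$ and $\tau=K\sqrt{\log(1/\delta)}$, where $K$ is a large constant. Call a triple $(\vartheta,\sigma,v)$ *feasible* if
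$$\sigma\in[0,M],\quad v\in U_\sigma,\quad\|y-\vartheta f-v\|_{\mathcal T}\le\tau,\quad|\vartheta-\check\theta|\le\delta^{-2}.$$
Define its *size* as $|v(0)|$ in case Ia and as $|Jv|_\sigma$ otherwise. Let $(\hat\theta,\hat s,\hat u)$ be a feasible triple of smallest size. In case IIIb only, sizes with $\sigma<s_2/2$ are first multiplied by $K_0=1+|Jf_2|_M/|f_1'|$.

The feasible set is compact in the coordinates $(\vartheta,\sigma,Jv)$ and the criterion is lower semicontinuous, so a minimizer exists when the set is nonempty. Ties are broken lexicographically. If no triple is feasible, put $\hat\theta=\check\theta$.

**Reduction to a tail bound.** Fix $(b,s)\in\mathcal B_\delta$, write $d=\hat\theta-\theta$, and let
$$\Omega=\{\|e\|_{\mathcal T}\le\tau,\ \sqrt b\,|Ju|_s\le\tau\}.$$
By (2.3) and (2.5), $\mathbb P(\Omega^c)\le\delta^8$ if $K$ is large enough. Also $\mathbb Ed^4\lesssim\delta^{-8}$, since $\operatorname{Var}\check\theta\lesssim\delta^{-2}$. As $1/D^*\lesssim1$, the Cauchy–Schwarz inequality shows that $\Omega^c$ contributes $O(1)$ to the relative risk.

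From now on we work on $\Omega$. There $|\check\theta-\theta|\lesssim\tau/\delta$, so the true triple $(\theta,s,u)$ is feasible for small $\delta$. Its size $H$ and the size $\hat H$ of the chosen triple, both without the factor $K_0$, satisfy $\hat H\lesssim H$.

The function $w=df+\hat u-u$ is annihilated by $L_{s_1}L_{s_2}L_sL_{\hat s}$, and $\|w\|_{\mathcal T}\le2\tau$. By (4.6), $\|w\|_{C^5}\lesssim\tau$. Using $w(0)$ in case Ia and $w'$ otherwise, we get $|d|\lesssim H+\tau$. Hence
$$H+|d|\lesssim\begin{cases}\tau/\sqrt{bs}&\text{in case Ia},\\ \tau/\sqrt b&\text{otherwise}.\end{cases}\tag{4.7}$$
Put $\Delta=\hat s-s$. Applying $L_{\hat s}$, $L_s$ and their product to $w$ gives, in the norm of $C^1$,
$$d\,L_{\hat s}f-\Delta u=O(\tau),\tag{4.8}$$
$$d\,L_sf-\Delta\hat u=O(\tau),\tag{4.9}$$
$$d\,L_sL_{\hat s}f=O(\tau).\tag{4.10}$$

Let $h=s-s_1$ and $\hat h=\hat s-s_1$. Put $Z=|dh|$ for type I and $Z=|d|$ otherwise. By (2.4) and (4.7), $d^2/D^*\lesssim Z^2+\tau^2$ and $Z\lesssim\tau/\delta$. We shall prove that, for a large constant $K_1$,
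$$p(z):=\mathbb P(\Omega,\ Z\ge z)\lesssim\tau^3\delta^{-\gamma}z^{-2},\qquad z\ge K_1\tau.\tag{4.11}$$
Integrating $2zp(z)$ up to $O(\tau/\delta)$ then bounds the relative risk by $O(\tau^3\delta^{-\gamma}\log(1/\delta))$.

To prove (4.11), we may assume that the event in it is nonempty, and we argue on that event. Taking $K_1$ large lets us absorb terms $O(\tau)$ into $Z$. A large error will force $Ju$ to lie near a fixed line.

Write $x\wedge v=x_0v_1-x_1v_0$. For a nonrandom $v\in\mathbb R^2$, the variable $Ju\wedge v$ is normal with variance $(v_0^2+v_1^2/s)/(2b)$. If $|v|\asymp1$, it follows that
$$\mathbb P(|Ju\wedge v|\le r)\lesssim\begin{cases}r\sqrt b&\text{always},\\ r\sqrt{bs}&\text{if }|v_1|\asymp1.\end{cases}\tag{4.12}$$

**Type I.** Here $L_sf=hf$ and $L_{\hat s}f=\hat hf$. Evaluate (4.9) at zero in case Ia, and differentiate it in the other cases. This gives $Z\lesssim|\Delta|H$. From (4.8), $|\Delta|H\lesssim|d\hat h|+\tau$. Thus $|h|\lesssim|\hat h|$, and (4.10) yields $|h|\lesssim\tau/Z$. With $v=Jf$, (4.8) also gives
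$$|Ju\wedge v|\lesssim\tau/|\Delta|\lesssim\tau H/z.\tag{4.13}$$

In case Ia, (4.7) and (4.12) give $p(z)\lesssim\tau^2/(z\sqrt s)$, while $z\le s|d|\lesssim\tau\sqrt{s/\delta}$. Therefore $z^2p(z)\lesssim\tau^3\delta^{-1/2}$.

In cases Ib and Ic, $Z=|h||d|\lesssim\tau^2/(Z\sqrt\delta)$, so $z\lesssim\tau\delta^{-1/4}$. In case Ic, (4.12) gives $p(z)\lesssim\tau^2/z$, and hence $z^2p(z)\lesssim\tau^3\delta^{-1/4}$. In case Ib we have $|v_1|\asymp1$ and $s=h\lesssim\tau/z$, so that
$$z^2p(z)\lesssim\tau^2z\sqrt s\lesssim\tau^{5/2}z^{1/2}\lesssim\tau^3\delta^{-1/8}.\tag{4.14}$$

**Type II.** Let $g=L_{s_1}f$, a nonzero element of $U_{s_1}$. The functions $f$ and $g$ are linearly independent, and $L_sL_{\hat s}f=(h+\hat h)g+h\hat hf$. By (4.10),
$$|h+\hat h|+|h\hat h|\lesssim\tau/Z,\qquad\text{and hence}\qquad h^2+\hat h^2\lesssim\tau/Z.$$
If $s_1=0$, the first inequality gives the stronger bound $s+\hat s\lesssim\tau/Z$.

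The vector $v=J(g-hf)$ is nonrandom, and it is close to $Jg\ne0$ because $K_1$ is large. Since $d\hat h=-dh+O(\tau)$, (4.8) implies
$$dv-\Delta Ju=O(\tau),\qquad|Ju\wedge v|\lesssim\tau/|\Delta|.\tag{4.15}$$

In case IIc we have $s\asymp1$, so (4.15) gives $Z\lesssim|\Delta|H$. Thus (4.13) holds and $p(z)\lesssim\tau^2/z$. Combining $Z\lesssim|\Delta|H$ with $|\Delta|\lesssim\sqrt{\tau/Z}$ and (4.7) gives $z\lesssim\tau\delta^{-1/3}$. Therefore $z^2p(z)\lesssim\tau^3\delta^{-1/3}$.

In case IIb we have $|v_1|\asymp1$. The second coordinate in (4.15) gives $Z\lesssim|\Delta|H$, and hence (4.13). Now $|\Delta|\lesssim\tau/Z$, so $z\lesssim\tau\delta^{-1/4}$. Since also $s\lesssim\tau/z$, the calculation (4.14) applies.

In case IIa, $g$ is a nonzero constant. Evaluating (4.8) and (4.9) at zero gives $Z\sqrt s\lesssim|\Delta|H$ and $Z\sqrt{\hat s}\lesssim|\Delta|\hat H$. As $|\Delta|\le\max(s,\hat s)$, we obtain $Z^2\lesssim|\Delta|H^2$. By (4.15) and (4.7), $|Ju\wedge v|\lesssim\tau^3/(bz^2)$. Then (4.12) gives $z^2p(z)\lesssim\tau^3\delta^{-1/2}$.

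**Type III.** By (4.10) and the linear independence of $f_1$ and $f_2$,
$$|(s-s_i)(\hat s-s_i)|\lesssim\tau/Z,\qquad i=1,2.$$
Let $s_i$ now denote the one of $s_1,s_2$ nearest to $s$, and $s_j$ the other. This choice is nonrandom. We obtain first $|\hat s-s_j|\lesssim\tau/Z$, then $|s-s_i|\lesssim\tau/Z$, and finally $|\Delta|\asymp1$. Relations (4.8) and (4.9) become
$$u=df_i+O(\tau),\qquad\hat u=-df_j+O(\tau).$$
Hence $|Ju\wedge Jf_i|\lesssim\tau$ and $p(z)\lesssim\tau\sqrt b$. By (4.7), $z\lesssim\tau/\sqrt b$, so $z^2p(z)\lesssim\tau^3\delta^{-1/2}$. This settles cases IIIa and IIIc.

In case IIIb, suppose that $i=2$. Then $\hat s<s_2/2<s$, so the selection rule gives $K_0\hat H\le H$. This implies
$$K_0|d||f_1'|\le|d||Jf_2|_M+O(\tau).$$
By the choice of $K_0$ we get $Z\lesssim\tau$, which is impossible for large $K_1$. Thus $i=1$ and $s\lesssim\tau/z$. The second bound in (4.12) now gives
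$$z^2p(z)\lesssim\tau z^2\sqrt{bs}\lesssim\tau^{3/2}z^{3/2}\sqrt b\lesssim\tau^3\delta^{-1/4}.$$

Inequality (4.11) holds in all nine cases, and with it the following upper bound.

**Proposition 4.3.** *If $f$ is resonant and $M>s_2$, the estimator constructed from the eight observations on $\mathcal T$ satisfies $R(\hat\theta,\mathcal B_\delta)\lesssim\delta^{-\gamma}\log^{5/2}(1/\delta)$ for small $\delta$.*

### 4.4 The main theorem

Since $R(\mathcal B_0)\ge R(\mathcal B_\delta)$, Propositions 4.1–4.3 give the complete classification.

**Theorem 4.1.** *In model (1.1), let $f\in C^2[0,1]$ be nonzero, and let the errors be the stationary Gaussian AR(2) process (2.2).*

*(i) An estimator satisfying $\mathbb E(\hat\theta-\theta)^2\le C\,D^*(b,s)$ for some finite $C$, all $\theta$ and all $b,s>0$ exists if and only if $f$ is not resonant.*

*(ii) Let $f$ be resonant, let $M>s_2$, and take $\gamma$ from Table 1. There are positive constants $c,C,\delta_0$, depending only on $f$ and $M$, such that*
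$$c\,\delta^{-\gamma}\le R([\delta,M]^2)\le C\,\delta^{-\gamma}\log^{5/2}(1/\delta),\qquad0<\delta\le\delta_0.$$
*The lower bound holds for all estimators based on the whole trajectory. The upper bound is achieved with eight equidistant observations, by an estimator that uses $\delta$, $M$ and the innovation variance.*

**Remark 4.1.** The exponent in (ii) is exact, but we have not determined the correct power of the logarithm. The theorem concerns the continuous process and observations taken from it. The discrete AR(2) recursion and errors of higher order are not treated here.

## 5 Examples

### 5.1 The location model

Let $f=1$ and compare
$$(b,s)=(2\delta,\sqrt\delta)\qquad\text{with}\qquad(\tilde b,\tilde s)=(\delta,2\sqrt\delta).$$
This is the first row of Table 2 with $b$ doubled, which does not affect (4.3) or (4.4). The two error processes have the same variance $\delta^{-3/2}/4$. One rescaling therefore brings both to the unit variance used by Dette et al. (2016b), and both autocovariances have the form $\rho^{(2)}$.

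After rescaling, (2.4) gives $D^*=2b/(s+2b)$, which is at most $4\sqrt\delta$ for both pairs. An experimenter who knows the pair can thus estimate $\theta$ consistently as $\delta\to0$.

The error threshold $m\eta/2$ of Section 4.2 has order $\delta^{-3/4}$ before rescaling, and order one afterwards. So for every estimator there are a value of $\theta$ and one of the two pairs for which the error exceeds a fixed constant with probability bounded away from zero. If it is not known which of the two covariances is correct, the whole trajectory improves on the single observation $y(0)$ by at most a constant factor in maximal risk.

### 5.2 Power, exponential and trigonometric functions

On an interval $[A,B]$ with $A>0$,
$$L_{s_1}L_{s_2}t^\alpha=\alpha(\alpha-1)(\alpha-2)(\alpha-3)t^{\alpha-4}+(s_1+s_2)\alpha(\alpha-1)t^{\alpha-2}+s_1s_2t^\alpha .$$
Hence $t^\alpha$ is resonant exactly when $\alpha\in\{0,1,2,3\}$. The function $e^t$ is not resonant, because $(1+s_1)(1+s_2)>0$. Affine changes of time preserve resonance and the cases of Table 1. Table 3 gives the outcome for the six functions tabulated by Dette et al. (2016b), and for the trigonometric model of Dette et al. (2016a).

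*Table 3: The minimax relative risk under AR(2) errors. Powers of $\delta$ are exact up to logarithmic factors, for $M>s_2$.*

| $f(t)$ | $1$ | $t$ | $t^2$ | $t^3$ | $t^4$ | $e^t$ | $1+\frac12\sin2\pi t$ |
|---|---|---|---|---|---|---|---|
| real roots | bounded | bounded | bounded | bounded | bounded | bounded | bounded |
| $\mathcal B_\delta$ | $\delta^{-1/2}$ | $\delta^{-1/8}$ | $\delta^{-1/2}$ | $\delta^{-1/8}$ | bounded | bounded | $\delta^{-1/2}$ |

The two numerical studies of Dette et al. (2016b) use $f=1$ and $f=t^2$ with a double real root. If the roots are known to be real, their values can be dispensed with at a bounded cost when the trajectory is observed. If complex roots cannot be excluded, these two models have the largest exponent that occurs.

## References

Anděl, J. (1970). The efficiency of estimates in stationary autoregressive series. *Aplikace matematiky* 15, 18–30.

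Canjels, E. and Watson, M. W. (1997). Estimating deterministic trends in the presence of serially correlated errors. *Review of Economics and Statistics* 79, 184–200.

Chipman, J. S. (1979). Efficiency of least-squares estimation of linear trend when residuals are autocorrelated. *Econometrica* 47, 115–128.

Chipman, J. S., Kadiyala, K. R., Madansky, A. and Pratt, J. W. (1968). Efficiency of the sample mean when residuals follow a first-order stationary Markoff process. *Journal of the American Statistical Association* 63, 1237–1246.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016a). Optimal designs in regression with correlated errors. *Annals of Statistics* 44, 113–152.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016b). Optimal designs for regression models with autoregressive errors structure. arXiv:1602.03794.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. *Annals of Statistics* 47, 1928–1959. Preprint version: arXiv:1611.09804.

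Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

Grenander, U. and Rosenblatt, M. (1957). *Statistical Analysis of Stationary Time Series*. Wiley, New York.

Juditsky, A. and Nemirovski, A. (2015). On detecting harmonic oscillations. *Bernoulli* 21, 1134–1165.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association* 99, 250–261.
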